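# Sparse concordance-assisted learning tuned by value: exact error rates under spherical designs

Claude

*Autonomous unpublished manuscript*

## Abstract

The error bound of Liang et al. (2018) for sparse concordance-assisted learning concerns a penalty fixed in advance. In practice the penalty is chosen to maximize a cross-validated estimate of the value. We show that the bound cannot be extended to the tuned estimator, and we find the rate that replaces it.

We study a randomized trial with normal errors, a known baseline and a monotone single-index contrast. The index is fixed, and its nonzero entries are not all equal in size. The covariates are spherical in fixed dimension or standard normal in growing dimension. Suppose the contrast vanishes to order $a\ge1$ at the decision boundary. Then $K$-fold tuning, on a grid that has bounded ratios and reaches small penalties, gives an index error of exact order $n^{-1/(2a+1)}$. In growing dimension this requires the grid to stay above the noise level. The order is $n^{-1/3}$ for a linear contrast and $n^{-1/7}$ for a cubic one. In a fixed-dimensional example that satisfies the regularity conditions of the original bound, the tuned index is inconsistent. Cross-validating the concordance on a dyadic grid gives error $O_P(\sqrt{\log(np)/n})$ in all these cases.

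**Keywords:** concordance-assisted learning, optimal treatment regime, cross-validation, lower bound, cube root asymptotics.

## 1. Introduction

Maximizing an estimated value over linear treatment rules yields coefficients that converge at a cube root rate (Kim and Pollard, 1990; Wang et al., 2018). Fan et al. (2017) avoided this by estimating a prescriptive index from pairwise comparisons, leaving only a threshold to be found by value search. Liang et al. (2018) introduced a convex version with a lasso penalty, sparse concordance-assisted learning (SCAL). For $q$ active covariates out of $p$ and a prescribed penalty, they gave the error bound $O_P(q^2\sqrt{(\log p)^3/n})$.

Their numerical work chooses the penalty by maximizing an inverse probability weighted estimate of the value, with five-fold cross-validation in the STAR\*D analysis. This practice is common (Qian and Murphy, 2011; Zhang et al., 2026). It brings value search back into the estimation of the index, although only along a one-dimensional path.

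Existing theory does not determine the cost of this step. Squared-error cross-validation nearly preserves the rate of the lasso (Chetverikov et al., 2021). Hold-out inequalities for classification and treatment choice bound the regret from above (Massart, 2007; Mbakop and Tabord-Meehan, 2021). The closest negative result we know is that of Hall and Kang (2005), who found cross-validated error rates too variable for choosing the bandwidth of a kernel classifier.

In this paper we determine the cost for monotone single-index contrasts with spherical covariates, a known baseline and fixed sparsity. Under the conditions of Section 3, the tuned index has error of exact order $n^{-1/(2a+1)}$, where $a$ is the order to which the contrast vanishes. No single polynomial rate therefore holds for all such contrasts. Validating the concordance instead removes the loss. Related ranking criteria are used to evaluate treatment rules by Yadlowsky et al. (2025).

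The exponent is the one suggested by the method of Kim and Pollard (1990), which also gives the upper bound. The main work is the lower bound. The best penalty lies at the end of the path, so one might expect it to be selected with positive probability. We show that this probability vanishes, even though every fold also helps to fit the thresholds used on the other folds.

Section 2 describes the procedures, Section 3 states the results, and Section 4 gives examples. Proofs are in the appendices.

## 2. Method

### 2.1 Notation

We observe $n$ independent copies of $(X,A,Y)$, where
$$Y=\mu(X)+A\,g(\theta^TX)+\varepsilon,\qquad \|\theta\|=1 .$$
Here $X\in\mathbb R^p$, $A\sim\text{Bernoulli}(1/2)$ and $\varepsilon\sim N(0,1)$ are independent. Put $U=\theta^TX$. We use the weights of Liang et al. with the true propensity score and the true control mean:
$$w=2(2A-1)\{Y-\mu(X)\},\qquad E(w\mid X)=g(U),\qquad E(w^2\mid X)=4+2g(U)^2 .$$

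Write $\bar\beta=\beta/\|\beta\|$, with $\bar0=0$. The *index error* of $\beta$ is $e(\beta)=\|\bar\beta-\theta\|$. The projection of $x$ on $\theta^\perp$ is $x_\perp$. We write $\xi_n\asymp_P r_n$ when $\xi_n/r_n$ and $r_n/\xi_n$ are both $O_P(1)$. Positive constants $c,C$ may change from line to line and do not depend on $n$.

### 2.2 Sparse concordance-assisted learning overview

The SCAL estimator $\hat\beta(\lambda)$ minimizes $L_n(\beta)+\lambda\|\beta\|_1$, where
$$L_n(\beta)=\frac2{n(n-1)}\sum_{i\ne j}(w_i-w_j)_+\{1-\beta^T(X_i-X_j)\}_+ .$$
Let $L=EL_n$. The threshold $\hat\tau(\lambda)$ maximizes $\sum_iw_iI\{\hat\beta(\lambda)^TX_i>\tau\}$ over $\tau\in\mathbb R$. In every optimization, ties may be broken by any measurable rule based on the data entering that optimization.

### 2.3 Tuning by value and by concordance

Fix $K\ge2$ and divide the sample into equal folds $F_1,\dots,F_K$. A subscript $-k$ denotes the training fit computed without $F_k$. Fix a nonempty set $\mathcal K$ of validation folds. Using all folds gives $K$-fold cross-validation, and $\mathcal K=\{1\}$ gives a single split.

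On a finite nonrandom grid $\Lambda_n\subset(0,\infty)$, let $\hat\lambda$ maximize the estimated value
$$V_n(\lambda)=\frac1n\sum_{k\in\mathcal K}\sum_{i\in F_k}w_iI\{\hat\beta_{-k}(\lambda)^TX_i>\hat\tau_{-k}(\lambda)\}.$$
Let $\tilde\lambda$ maximize the estimated concordance $\sum_{k\in\mathcal K}\hat C_k(\hat\beta_{-k}(\lambda))$, where
$$\hat C_k(\beta)=\frac1{|F_k|(|F_k|-1)}\sum_{i\ne j\in F_k}(w_i-w_j)I(\beta^TX_i>\beta^TX_j).$$

## 3. Error bounds for the tuned estimator

We use the following conditions.

**(C1)** Either $X\sim N(0,I_p)$ and $p$ may grow, or $p$ is fixed and $X$ has a continuous density that is a nonincreasing function of $\|x\|$ and decays faster than every power.

**(C2)** The nonzero entries of $\theta$ are $\theta_1,\dots,\theta_q$. They are fixed, and their absolute values are not all equal.

**(C3)** The fixed function $g$ is nondecreasing and locally Lipschitz, and $g'$ has at most polynomial growth. One of the following holds.

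- *Case $1\le a<\infty$.* As $u\to0$, $g(u)\sim\kappa\,\mathrm{sgn}(u)|u|^a$ with $\kappa>0$. We set $r_n=n^{-1/(2a+1)}$.
- *Case $a=\infty$.* The dimension is fixed, the density of $X$ is proportional to $(1-\|x\|^2)_+$, and $g(u)=\mathrm{sgn}(u)(|u|-1/2)_+$. We set $r_n=1$.

**(C4)** The size of $\Lambda_n$ is at most polynomial in $n$, and consecutive points have ratio at most a constant $R>1$. Moreover $\min\Lambda_n=o(r_n)$ and $\max\Lambda_n\ge1$.

**(C5)** If $p$ grows, then $\min\Lambda_n\ge C_0\sqrt{\log(np)/n}$ for a sufficiently large constant $C_0$.

Condition (C1) makes the population minimizer proportional to $\theta$, as in Li and Duan (1989), so the hinge loss causes no bias. Condition (C2) ensures that shrinkage changes the direction of the fit. Condition (C4) allows geometric grids and grids of the form $h,2h,3h,\dots$. Condition (C5) keeps the penalty above the noise level. It is compatible with (C4) when $\log p=o(nr_n^2)$.

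**Lemma 1.** *Assume (C1)–(C3) and (C5), and let the grid have polynomial size. Then $L$ has a unique minimizer $\beta^*=\alpha^*\theta$, with $\alpha^*>0$. The following hold for the full-sample fit and for each training fit.*

*(a) If $p$ grows, then with probability tending to one all fits on the grid vanish outside the first $q$ coordinates.*

*(b) There is $\zeta_n=O_P(n^{-1/2})$ such that, with probability tending to one,*
$$c\min(\lambda,1)-\zeta_n\le e(\hat\beta(\lambda))\le C\lambda+\zeta_n\quad\text{for all }\lambda\in\Lambda_n .$$

*(c) There are $t_0\in(0,1]$ and nonrandom $h(t)\in\theta^\perp$, common to all fits, with $0<\|h(t)\|<1/2$ and $h(t)\to0$ as $t\to0$, such that the following holds. If $\lambda_n\in\Lambda_n$ is nonrandom and $\lambda_n/r_n\to t\in(0,t_0]$, then*
$$\hat h(\lambda_n):=\frac{\hat\beta(\lambda_n)_\perp}{r_n\,\theta^T\hat\beta(\lambda_n)}\to h(t)\quad\text{in probability.}$$

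By part (a) we may work in a fixed dimension $d$, equal to $p$ or $q$. Let $f$ be the covariate density in that dimension. For $h\in\theta^\perp$ and $y\in\mathbb R$, define
$$Z_{nk}(h,y)=\frac1{\sqrt{nr_n}}\sum_{i\in F_k}w_i\{I(U_i+r_nh^TX_i>r_ny)-I(U_i>0)\}.$$

To describe the limit, let $W_1,\dots,W_K$ be independent Gaussian white noises on $\mathbb R\times\theta^\perp$ with intensity $\omega$. Put $\chi_{h,y}(u,x)=I(u+h^Tx>y)-I(u>0)$, and take continuous versions of
$$Z_k(h,y)=W_k(\chi_{h,y})-\Gamma(h,y),\qquad y\in J(h).$$
For $a<\infty$,
$$\omega(u,x)=\frac{4f(x)}K,\qquad \Gamma(h,y)=\frac{\kappa}{K(a+1)}\int_{\theta^\perp}|y-h^Tx|^{a+1}f(x)\,dx,\qquad J(h)=\mathbb R .$$
For $a=\infty$ and $\|h\|<1/2$,
$$\omega(u,x)=\frac{4f(u\theta+x)}K,\qquad \Gamma=0,\qquad J(h)=\Big\{y:|y|\le\frac{1-\sqrt3\|h\|}2\Big\}.$$
Let $y_k(h)$ maximize $\sum_{l\ne k}Z_l(h,\cdot)$ over $J(h)$. The limiting cross-validation criterion is
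$$\Psi(h)=\sum_{k\in\mathcal K}Z_k(h,y_k(h)).$$

**Lemma 2.** *Assume (C1) and (C3) in fixed dimension.*

*(a) Let $a<\infty$. For $b$ of norm one or zero, put $\delta=\min(1,\|b-\theta\|+|\tau|)$. For every nonempty union of folds $F$, uniformly in $(b,\tau)$,*
$$-C\delta^{a+1}-O_P(r_n^{a+1})\le\frac1n\sum_{i\in F}w_i\{I(b^TX_i>\tau)-I(U_i>0)\}\le-c\delta^{a+1}+O_P(r_n^{a+1}).$$

*(b) For finitely many $j$, let data-dependent $h_{nkj}\in\theta^\perp$ converge in probability to nonrandom $h_j$ with $\|h_j\|<1/2$. Let $y_{nkj}$ maximize $\sum_{l\ne k}Z_{nl}(h_{nkj},\cdot)$ over $\mathbb R$. Then each $y_k(h_j)$ exists and is unique almost surely, and the variables $\sum_{k\in\mathcal K}Z_{nk}(h_{nkj},y_{nkj})$ converge jointly in law to $\Psi(h_j)$.*

**Lemma 3.** *For every nonrandom sequence of nonzero $h_j\in\theta^\perp$ tending to zero, almost surely $\Psi(h_j)>\Psi(0)$ for infinitely many $j$.*

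Lemma 3 says that in the limit, cross-validation almost surely prefers some wrong direction to the true one.

**Theorem 4.** *Under (C1)–(C5),*
$$e(\hat\beta(\hat\lambda))\asymp_P r_n .$$
*The same holds for each training fit. If $a<\infty$, then also $\hat\lambda\asymp_P r_n$.*

Since $\|\beta-\beta^*\|\ge\alpha^*e(\beta)/2$, the lower bound also applies to the coefficient error studied by Liang et al. The proof uses SCAL only through Lemma 1, so it covers any estimator path with properties (a)–(c).

Without (C5), the grid may contain overfitted solutions. For a single split, the exponent in the lower bound survives with positive probability.

**Theorem 5.** *Let $X\sim N(0,I_p)$, $\mathcal K=\{1\}$ and $\log p=o(nr_n^2)$. Assume (C2)–(C4) with $a<\infty$. Then, for every $\eta>0$,*
$$\liminf_{n\to\infty}P\{e(\hat\beta_{-1}(\hat\lambda))\ge n^{-\eta}r_n\}>0 .$$

Tuning by concordance gives a rate that does not depend on $a$.

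**Theorem 6.** *Assume (C1)–(C3), and put $\mathcal E(\lambda)=\max_{k\in\mathcal K}e(\hat\beta_{-k}(\lambda))$. For any finite grid,*
$$\mathcal E(\tilde\lambda)\le C\min_{\lambda\in\Lambda_n}\mathcal E(\lambda)+O_P\big(\sqrt{|\Lambda_n|/n}\big).$$
*If $\log p=o(n)$ and $\Lambda_n$ consists of the powers of two in $[1/n,1]$, then $\mathcal E(\tilde\lambda)=O_P(\sqrt{\log(np)/n})$. If the points violating (C5) are deleted from this grid, the same rate holds for $e(\hat\beta(\tilde\lambda))$.*

## 4. Examples

Models I–III of Liang et al. have a linear contrast, and Models IV–VI have a cubic one. With independent covariates and the baseline removed as in Section 2.1, they satisfy (C1)–(C3). Take the last grid of Theorem 6, and assume $\log p=o(nr_n^2)$. The index errors are as follows.

| Contrast | Tuned by value (exact order) | Tuned by concordance (upper bound) |
|---|---|---|
| Linear | $n^{-1/3}$ | $\sqrt{\log(np)/n}$ |
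| Cubic | $n^{-1/7}$ | $\sqrt{\log(np)/n}$ |
| Case $a=\infty$ | $1$ | $\sqrt{\log n/n}$ |

The last example satisfies conditions (A1)–(A7) of Liang et al. Its covariates have a continuous density and bounded support, which gives (A1) and (A4). Step 2 of the proof of Lemma 1 gives (A2), (A3) and (A5). Condition (A6) is trivial. Finally, $w$ has normal tails and a positive density, which gives (A7). Their conditions therefore do not guarantee even consistency of the value-tuned coefficients.

## 5. Conclusion

In the models studied here, the accuracy of value-tuned SCAL is set by the tuning step and by the flatness of the contrast at the decision boundary. Changing the validation criterion to the concordance restores a nearly parametric rate.

These results concern the index. They do not imply that the final rule has poor value, since the slow rates arise precisely because the value is insensitive to the index. They matter when coefficients are interpreted or patients are ranked by benefit: by (3) below, the loss in concordance has the order of the squared index error. We have not treated growing sparsity, a growing number of folds, or an estimated baseline.

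## Appendix A. Proofs of the lemmas

We repeatedly use the following bound in fixed dimension. If $\mathcal I(x)$ is an interval of length at most $\delta(1+\|x\|)$, then for every $s\ge0$,
$$E\big[(1+\|X\|+|w|)^sI\{U\in\mathcal I(X_\perp)\}\big]\le C_s\delta. \tag{1}$$
To see this, integrate first in $u$. The conditional moments of $w$ grow polynomially, and $f$ decays faster than every power.

We also use the maximal inequality for a VC-subgraph class with envelope $G$: the expected supremum of $|P_n-P|$ is at most $C(EG^2/n)^{1/2}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). It extends to U-statistics of order two by averaging over matchings of the sample (Hoeffding, 1963).

### Proof of Lemma 1

We treat the full sample. The training samples differ only by a constant factor in size.

*Step 1: support.* We use a primal-dual witness, as in Wainwright (2009). The subgradients of $L_n$ at $\beta$ are
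$$\xi=-\frac2{n(n-1)}\sum_{i\ne j}(w_i-w_j)_+\,v_{ij}\,(X_i-X_j),$$
where $I\{\beta^T(X_i-X_j)<1\}\le v_{ij}\le I\{\beta^T(X_i-X_j)\le1\}$.

Let $p$ grow. For each grid point, solve the problem restricted to the first $q$ coordinates, and choose $v_{ij}$ that certify optimality. These can be chosen independently of the other covariates. For $l>q$ we have $\xi_l=\sum_i\gamma_iX_{il}$, with coefficients satisfying
$$\sum_i\gamma_i^2\le\frac{16}{(n-1)^2}\sum_iw_i^2 .$$
This is at most $C/n$ with probability tending to one. A normal tail bound, a union bound and (C5) give $|\xi_l|<\lambda$ for all $l>q$ and all grid points.

On this event the restricted solution is a global solution. At any $\beta$, the objective exceeds its minimum by at least $\sum_{l>q}(\lambda-|\xi_l|)|\beta_l|$. This proves (a). From now on the dimension $d$ is fixed.

*Step 2: the population loss.* Let $m(z)$ be the density of $X_1-X_2$ multiplied by $E\{(w_1-w_2)_+\mid X_1-X_2=z\}$. It is continuous, decays faster than every power, and is positive in the interior of the support. It is invariant under orthogonal maps fixing $\theta$. For $\beta=\alpha\theta+\beta_\perp$ with $\alpha>0$,
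$$\nabla L(\beta)=-2\int_{\theta^\perp}\int_{-\infty}^{(1-\beta_\perp^Tx)/\alpha}(t\theta+x)\,m(t\theta+x)\,dt\,dx .$$
Thus $\nabla L(\alpha\theta)$ is parallel to $\theta$. Comparing the upper limits of integration gives
$$\|\nabla L(\beta)_\perp\|\le C\|\beta_\perp\|/\alpha. \tag{2}$$

The convex function $\alpha\mapsto L(\alpha\theta)$ has slope $-2E\{Ug(U)\}<0$ at zero and tends to infinity as $\alpha\to\infty$. Hence $\nabla L(\beta^*)=0$ for some $\beta^*=\alpha^*\theta$ with $\alpha^*>0$. The hyperplane $\theta^Tz=1/\alpha^*$ meets the interior of the support of $m$, since otherwise the slope at $\alpha^*$ would equal the slope at zero.

Differentiating the integral shows that $L$ is twice continuously differentiable near $\beta^*$. By invariance, its Hessian at $\beta^*$ is
$$H=H_1\theta\theta^T+H_2(I_d-\theta\theta^T),\qquad H_1,H_2>0 .$$
Convexity gives uniqueness of $\beta^*$ and the bound $\|\nabla L(\beta)\|\ge c\min(1,\|\beta-\beta^*\|)$.

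*Step 3: proof of (b).* Split each coordinate of $X_i-X_j$ into positive and negative parts, and bound $v_{ij}$ by the two halfspace indicators. The maximal inequality then shows that all subgradients of $L_n$ are within $O_P(n^{-1/2})$ of $\nabla L$, uniformly in $\beta$. Hence, uniformly in $\lambda$,
$$\nabla L(\hat\beta)=-\lambda z+O_P(n^{-1/2})\quad\text{for some }z\in\partial\|\hat\beta\|_1 .$$
For $\lambda$ below a small constant, Step 2 gives $\|\hat\beta-\beta^*\|\le C\lambda+O_P(n^{-1/2})$. For larger $\lambda$, use $e\le2$. This proves the upper bound.

For the lower bound we may assume $e(\hat\beta)<\min(1/2,|\theta_1|,\dots,|\theta_q|)$. Then $z$ agrees with $s=\mathrm{sgn}(\theta)$ on the first $q$ coordinates. The vector $s_\perp$ is supported on these coordinates and is nonzero by (C2). Taking the inner product with $s_\perp$ and using (2),
$$\lambda\|s_\perp\|^2\le Ce(\hat\beta)+O_P(n^{-1/2}).$$

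*Step 4: proof of (c).* If $a<\infty$, then $H(\hat\beta-\beta^*)=-\lambda_nz+o_P(r_n)$. For $l>q$ this reads $H_2\hat\beta_l+\lambda_nz_l=o_P(r_n)$. Since $z_l\hat\beta_l\ge0$, we get $\hat\beta_l=o_P(r_n)$. Therefore
$$\hat\beta=\beta^*-\lambda_nH^{-1}s+o_P(r_n),\qquad h(t)=-\frac{t\,s_\perp}{H_2\alpha^*}.$$

If $a=\infty$ and $t$ is small, then $L+t\|\cdot\|_1$ has a unique minimizer $\beta(t)$. Both it and $\hat\beta$ lie in a neighborhood where $L$ is strongly convex, with probability tending to one. Subtracting their optimality conditions and using monotonicity of $\partial\|\cdot\|_1$ gives
$$\|\hat\beta-\beta(t)\|\le C|\lambda_n-t|+O_P(n^{-1/2}).$$
So $h(t)=\beta(t)_\perp/\theta^T\beta(t)$, whose norm lies between $ct$ and $Ct$ by (b). In both cases it remains only to take $t_0$ small. ∎

### Proof of Lemma 2

*(a)* Let $\Delta=I(b^TX>\tau)-I(U>0)$. Then $Ew\Delta=-E|g(U)\Delta|$.

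If $\delta\le1/2$ and $\Delta\ne0$, then $|U|\le2\delta(1+\|X_\perp\|)$. By (1), $E|g(U)\Delta|\le C\delta^{a+1}$. This bound is trivial for $\delta>1/2$.

For a unit vector $b$, spherical symmetry shows that $P(\Delta\ne0)$ is at least both
$$\pi_\tau:=|P(U>\tau)-1/2|\qquad\text{and}\qquad\arccos(b^T\theta)/\pi-\pi_\tau .$$
Hence $P(\Delta\ne0)\ge c\delta$, which also holds for $b=0$. The density of $U$ is bounded, so at least half of this probability lies where $|U|\ge c'\delta$. Monotonicity of $g$ gives $E|g(U)\Delta|\ge c\delta^{a+1}$.

By (1), the functions $w\Delta$ with $\delta\le x$ have an envelope with second moment at most $Cx$. Their centered sample means thus have expected supremum at most $C\sqrt{x/n}$. Note that $\sqrt{r_n/n}=r_n^{a+1}$. Apply Markov's inequality on dyadic shells. The probability that some centered mean with $\delta\ge Mr_n$ exceeds $\epsilon\delta^{a+1}$ in absolute value is at most $C\epsilon^{-1}M^{-a-1/2}$. On $\delta\le Mr_n$ the supremum is $O_P(r_n^{a+1})$. Taking $\epsilon$ small proves (a).

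*(b)* We first consider the limit. Let $a<\infty$. The process $W_k(\chi_{0,y})$ is a scaled two-sided Brownian motion. The field $W_k(\chi_{h,y}-\chi_{0,y})$ is stationary in $y$, and its supremum on a compact set is integrable. By the Borel–Cantelli lemma,
$$\sup_{\|h\|\le1}|W_k(\chi_{h,y})|=o(|y|)\quad\text{almost surely, as }|y|\to\infty .$$
Jensen's inequality gives $\Gamma(h,y)\ge c|y|^{a+1}$. So maximizers exist and are bounded uniformly in $\|h\|\le1$. For $a=\infty$ they exist by compactness.

A continuous Gaussian process on an interval, whose increments all have positive variance, almost surely has at most one maximizer (Kim and Pollard, 1990, Lemma 2.6). This gives uniqueness for each fixed $h$.

For $a<\infty$, the processes $Z_{nk}$ converge weakly to $Z_k$ on compact sets by Theorem 2.11.22 of van der Vaart and Wellner (1996). Its conditions are checked as follows.

- The classes are VC-subgraph, with index independent of $n$.
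- By (1), the envelopes divided by $\sqrt{r_n}$ have second moment $O(1)$ and fourth moment $O(1/r_n)=o(n)$. This gives the Lindeberg condition.
- By (1), the rescaled squared $L_2$ increments are at most $C(\|h-h'\|+|y-y'|)$.
- Means and covariances converge by dominated convergence, the means locally uniformly.

Comparing each maximizer with $y=0$ in (a) shows that the $y_{nkj}$ are tight. The argmax theorem (van der Vaart and Wellner, 1996, Theorem 3.2.2) gives their convergence jointly with the processes, and the claim follows.

For $a=\infty$, the centered $Z_{nk}$ are empirical processes on a fixed Donsker class. Their means are $-\sqrt n\,\rho(h,y)/K$, where $\rho$ is the regret of the rule. The function $\rho$ is continuous, vanishes exactly for $y\in J(h)$, and is nondecreasing as $y$ moves away from $J(h)$.

Drop the indices $k,j$, and let $y_n'$ be the point of $J(h_n)$ nearest to $y_n$. The centered processes are uniformly $O_P(1)$, so $y_n-y_n'\to0$ in probability. Optimality of $y_n$ and asymptotic equicontinuity then give $\sqrt n\rho(h_n,y_n)=o_P(1)$. Replacing $y_n$ by $y_n'$ therefore changes every $Z_{nl}$ by $o_P(1)$. On $\{y\in J(h)\}$ the limit fields are the $Z_l$, and $J(h_n)\to J(h)$. The argmax theorem again gives the claim. ∎

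### Proof of Lemma 3

*Step 1: the points $y_k(0)$ are distinct.* Fix $k\ne l$ and consider the pair
$$\Big(\sum_{j\ne k}Z_j(0,y),\ \sum_{j\ne l}Z_j(0,y)\Big)$$
on a compact interval of $y$. Its coordinates have correlation $(K-2)/(K-1)<1$. Up to a deterministic time change and a continuously differentiable drift, its increments are an invertible linear image of planar Brownian motion. By the Cameron–Martin theorem, the drift does not affect null events.

Suppose both coordinates were maximal at the same interior point. The planar Brownian path would then lie in a cone of angle less than $\pi$, with vertex at a point visited at an interior time. Almost surely no such point exists (Evans, 1985; Mörters and Peres, 2010, Theorem 10.38).

For $a<\infty$, exhaust $\mathbb R$ by compact intervals. For $a=\infty$, note that a Brownian maximum is almost surely not attained at an endpoint. In both cases the $y_k(0)$ are distinct interior points of $J(0)$.

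*Step 2: localization.* Let $I_1,\dots,I_K$ be disjoint compact intervals with rational endpoints in the interior of $J(0)$. Define $y_k^I(h)$ and $\Psi^I(h)$ by restricting the $k$th maximization to $I_k$.

By continuity, boundedness and uniqueness of the maximizers, almost surely $y_k(h_j)\to y_k(0)$ and $y_k^I(h_j)\to y_k^I(0)$. By Step 1, almost surely some such family of intervals has $\Psi^I=\Psi$ at $0$ and at all but finitely many $h_j$. There are countably many families. It therefore suffices to prove the lemma for $\Psi^I$ with the intervals fixed.

*Step 3: noise that affects no threshold.* Choose $\eta\in(0,1)$ so small that the boxes
$$B_k=\{(u,x):\operatorname{dist}(u,I_k)\le\eta,\ \|x\|\le\eta\}$$
are disjoint and $\omega$ is bounded away from zero on them. Let $\mathcal G$ be generated by the restrictions of $W_k$ to the complement of $B_k$, for $k=1,\dots,K$.

For $\|h\|\le1$ and $y,y'\in I_l$, the function $\chi_{h,y}-\chi_{h,y'}$ vanishes on $B_k$ whenever $k\ne l$. The maximizer $y_l^I(h)$ depends only on the corresponding increments of the $Z_k$ with $k\ne l$. Thus every $y_l^I(h)$ is $\mathcal G$-measurable.

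Put
$$d_{kj}=y_k^I(h_j)-y_k^I(0),\qquad \psi_{kj}=\chi_{h_j,y_k^I(h_j)}-\chi_{0,y_k^I(0)},\qquad s_j^2=\sum_{k\in\mathcal K}(\|h_j\|+|d_{kj}|).$$
The $s_j$ are positive and bounded, and they tend to zero almost surely. Decompose
$$\Psi^I(h_j)-\Psi^I(0)=G_j+T_j,\qquad G_j=\sum_{k\in\mathcal K}W_k(\psi_{kj}1_{B_k}).$$
The remainder $T_j$ is $\mathcal G$-measurable. Given $\mathcal G$, the sequence $(G_j)$ is centered Gaussian. Its variances satisfy
$$\sigma_j^2\asymp\sum_{k\in\mathcal K}\int_{\|x\|\le\eta}|d_{kj}-h_j^Tx|\,dx\asymp s_j^2,$$
by equivalence of norms in finite dimension.

*Step 4: the remainder.* The function $\psi_{kj}$ is independent of $W_k$. Given the other noises, $W_k(\psi_{kj}1_{B_k^c})$ is centered normal with variance at most $C(\|h_j\|+|d_{kj}|)$. The drift contributes at most $Cs_j^2$, because $\Gamma$ is locally Lipschitz. Hence $\sup_jE(T_j^2/s_j^2)<\infty$. Fatou's lemma gives
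$$\liminf_j|T_j|/\sigma_j<\infty\quad\text{almost surely.}$$

*Step 5: conclusion.* Condition on $\mathcal G$, and pass to a subsequence on which $|T_j|/\sigma_j$ is bounded. The $\psi_{kj}$ take values in $\{-1,0,1\}$, so $|\operatorname{Cov}(G_i,G_j\mid\mathcal G)|\le\sigma_j^2$. Since $\sigma_j\to0$, a further subsequence has all pairwise correlations at most $1/2$.

By Slepian's inequality, the maximum of the first $N$ variables $G_j/\sigma_j$ in this subsequence stochastically dominates $(N_0+\max_{j\le N}N_j)/\sqrt2$, where the $N_j$ are independent standard normals. Thus $G_j/\sigma_j$ is almost surely unbounded above along the subsequence, and $G_j+T_j>0$ infinitely often. ∎

## Appendix B. Proofs of the theorems

### Proof of Theorem 4

Subtract from $V_n$ the quantity $n^{-1}\sum_{k\in\mathcal K}\sum_{i\in F_k}w_iI(U_i>0)$, and call the result $V_n^0$. This does not change $\hat\lambda$.

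*Upper bound.* For $a=\infty$ it is trivial, since $e\le2$. Let $a<\infty$. At $\lambda=\min\Lambda_n$, Lemma 1(b) shows that all training fits have index error $o_P(r_n)$. Compare each fitted threshold with zero, using Lemma 2(a) on the training sample. This shows that the normalized thresholds are $O_P(r_n)$. Lemma 2(a) on the validation folds then gives
$$V_n^0(\hat\lambda)\ge V_n^0(\min\Lambda_n)\ge-O_P(r_n^{a+1}).$$
The upper inequality in Lemma 2(a) now forces $e(\hat\beta_{-k}(\hat\lambda))=O_P(r_n)$ for $k\in\mathcal K$. By Lemma 1(b), $\hat\lambda=O_P(r_n)$, and every fit at $\hat\lambda$ has error $O_P(r_n)$.

*Lower bound.* Since $n^{-1/2}=o(r_n)$, Lemma 1(b) reduces the claim to $r_n/\hat\lambda=O_P(1)$. Suppose this fails. Then along a subsequence there are $\epsilon_n\to0$ and $\gamma>0$ with
$$P(\hat\lambda\le\epsilon_nr_n)\ge\gamma .$$
Let $\lambda_{n0}$ maximize $V_n$ among the grid points that are at most $\epsilon_nr_n$. Lemma 1(b) gives $\hat h_{-k}(\lambda_{n0})\to0$ in probability.

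By (C4), for each $j\ge1$ and all large $n$ there is a grid point $\lambda_{nj}\in t_0r_n[R^{-j},R^{1-j}]$. Pass to a diagonal subsequence on which $\lambda_{nj}/r_n\to t_j$ for every $j$. Then $0<t_j\le t_0$ and $t_j\to0$.

At these penalties, with probability tending to one, $\sqrt{n/r_n}\,V_n^0(\lambda_{nj})$ is the sum in Lemma 2(b) with $h_{nkj}=\hat h_{-k}(\lambda_{nj})$. Lemmas 1(c) and 2(b) and the portmanteau theorem give, for every $N$,
$$\gamma\le\limsup_nP\{V_n(\lambda_{n0})\ge V_n(\lambda_{nj})\text{ for all }j\le N\}\le P\{\Psi(0)\ge\Psi(h(t_j))\text{ for all }j\le N\}.$$
By Lemma 3, the right side tends to zero as $N\to\infty$. This is a contradiction. ∎

### Proof of Theorem 5

We may assume $\eta\le1$. Put $\delta_n=n^{-\eta}r_n$.

*Accurate fits.* Condition on the training sample, and consider a normalized fit $b$ with $\|b-\theta\|<\delta_n$. Let $\Delta_{b,\tau}=I(b^TX>\tau)-I(U>\tau)$. The two halfspaces have equal probability and $g$ is nondecreasing, so $Ew\Delta_{b,\tau}\le0$. Also
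$$P(\Delta_{b,\tau}\ne0)\le P(|U-\tau|\le\delta_n\log n)+P\{|(b-\theta)^TX|>\delta_n\log n\}\le C\delta_n\log n .$$

All moments of $w$ are finite. Truncating it at $n^{\eta/4}$ therefore changes means by $O(n^{-2})$ and, with probability tending to one, changes no observation.

Apply Bernstein's inequality at the standard normal quantiles of orders $j/n$, with a union bound over these quantiles and the polynomially many fits. With probability tending to one, each interval between consecutive quantiles contains $O(\log n)$ validation values of $U$ and of each $b^TX$. Therefore
$$\sup_{b,\tau}\sum_{i\in F_1}w_i\Delta_{b,\tau}(X_i)\le O_P\{n^{\eta/4}(\sqrt{n\delta_n}+1)\log n\}=o_P(\sqrt{nr_n}).$$
Uniformly over the grid points whose fit has error below $\delta_n$, it follows that
$$\sqrt{n/r_n}\,V_n^0(\lambda)\le\sup_yZ_{n1}(0,y)+o_P(1).$$

*A competitor.* Choose a grid point $\lambda_n\in t_0r_n[R^{-1},1]$. The one-point grid $\{\lambda_n\}$ satisfies (C5) for large $n$. Pass to a subsequence that attains the lower limit in the theorem and on which $\lambda_n/r_n\to t$. By Lemma 1, Lemma 2 and the process convergence in its proof,
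$$\sqrt{n/r_n}\,V_n^0(\lambda_n)-\sup_yZ_{n1}(0,y)\ \Rightarrow\ Z_1\big(h(t),y_1(h(t))\big)-\max_yZ_1(0,y).$$

Since $h(t)\ne0$, the function $\chi_{h(t),y}$ is not a function of $u$ alone. Given $W_2,\dots,W_K$ and $Z_1(0,\cdot)$, the limit is therefore a nondegenerate normal variable. It exceeds one with positive probability. Hence, with probability bounded away from zero, $\lambda_n$ has a larger criterion than every accurate fit, and no accurate fit is selected. ∎

### Proof of Theorem 6

Fix a unit vector $b$, and put $\delta=\|b-\theta\|$, $Z=X_1-X_2$ and $\mathcal C(b)=E\hat C_k(b)$. In the normal case, project on a plane containing $b$ and $\theta$, so that the dimension is fixed. Let $\mathcal D$ be the event that $b^TZ$ and $\theta^TZ$ have different signs. Then
$$\mathcal C(\theta)-\mathcal C(b)=E\{|g(U_1)-g(U_2)|1_{\mathcal D}\}.$$
We claim that
$$c\delta^2\le\mathcal C(\theta)-\mathcal C(b)\le C\delta^2,\qquad \operatorname{Var}\{\hat C_k(b)-\hat C_k(\theta)\}\le C\Big(\frac{\delta^2}n+\frac1{n^2}\Big). \tag{3}$$

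Both upper bounds are immediate for $\delta>1/2$. For $\delta\le1/2$, the event $\mathcal D$ implies $|U_1-U_2|\le2\delta\|Z_\perp\|$. Apply (1) to the second patient, given the first. Together with the growth condition on $g'$, this bounds the concordance difference by $C\delta^2$. It also gives
$$E\{|w_1-w_2|1_{\mathcal D}\mid X_1,w_1\}\le C\delta(1+|w_1|)(1+\|X_1\|).$$
Thus the first projection of the U-statistic kernel has variance $O(\delta^2)$. The kernel has bounded second moment, so the variance formula for U-statistics gives the last bound in (3).

For the lower bound, choose $u_1>0$ with $g(u_1)>0$ and $f(u_1\theta)>0$. For small $\epsilon$ and $\|z\|\le\epsilon$, the product $f(x)f(x+z)$ is bounded below on a tube around the segment $[-\epsilon,u_1+\epsilon]\theta$. Monotonicity gives
$$\int_{-\epsilon}^{u_1+\epsilon}|g(u+t)-g(u)|\,du\ge|t|\,g(u_1)\qquad\text{for }|t|\le\epsilon .$$
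Consequently
$$\mathcal C(\theta)-\mathcal C(b)\ge c\int_{\|z\|\le\epsilon,\ (b^Tz)(\theta^Tz)<0}|\theta^Tz|\,dz=c'(1-b^T\theta)=c'\delta^2/2 .$$
This proves (3). It also holds for $b=0$, where $\delta=1$ and $\mathcal C(0)=0$.

For each $k$, condition on its training sample. Chebyshev's inequality and a union bound show that all the differences $\hat C_k(\hat\beta_{-k}(\lambda))-\hat C_k(\theta)$ deviate from their conditional means by at most
$$M_n\{\mathcal E(\lambda)n^{-1/2}+n^{-1}\},\qquad M_n=O_P(\sqrt{|\Lambda_n|}).$$
Let $\mathcal E_*=\min_\lambda\mathcal E(\lambda)$. Optimality of $\tilde\lambda$ and (3) yield
$$c\,\mathcal E(\tilde\lambda)^2\le C\mathcal E_*^2+CM_n\big[\{\mathcal E(\tilde\lambda)+\mathcal E_*\}n^{-1/2}+n^{-1}\big].$$
Solving this quadratic inequality proves the first assertion.

Both dyadic grids have $O(\log n)$ points. Both contain a point of order $\sqrt{\log(np)/n}$ that satisfies (C5), and Lemma 1(b) at that point bounds $\mathcal E_*$. When the whole grid satisfies (C5), the lower inequality in Lemma 1(b) gives $\tilde\lambda=O_P(\sqrt{\log(np)/n})$. The upper inequality then applies to the full-sample fit. ∎

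## References

D. Chetverikov, Z. Liao, and V. Chernozhukov. On cross-validated Lasso in high dimensions. *Annals of Statistics*, 49:1300–1317, 2021.

S. N. Evans. On the Hausdorff dimension of Brownian cone points. *Mathematical Proceedings of the Cambridge Philosophical Society*, 98:343–353, 1985.

C. Fan, W. Lu, R. Song, and Y. Zhou. Concordance-assisted learning for estimating optimal individualized treatment regimes. *Journal of the Royal Statistical Society, Series B*, 79:1565–1582, 2017.

P. Hall and K.-H. Kang. Bandwidth choice for nonparametric classification. *Annals of Statistics*, 33:284–306, 2005.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 18:191–219, 1990.

K.-C. Li and N. Duan. Regression analysis under link violation. *Annals of Statistics*, 17:1009–1052, 1989.

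S. Liang, W. Lu, R. Song, and L. Wang. Sparse concordance-assisted learning for optimal treatment decision. *Journal of Machine Learning Research*, 18(202):1–26, 2018.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

E. Mbakop and M. Tabord-Meehan. Model selection for treatment choice: penalized welfare maximization. *Econometrica*, 89:825–848, 2021.

P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press, 2010.

M. Qian and S. A. Murphy. Performance guarantees for individualized treatment rules. *Annals of Statistics*, 39:1180–1210, 2011.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

M. J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory*, 55:2183–2202, 2009.

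L. Wang, Y. Zhou, R. Song, and B. Sherwood. Quantile-optimal treatment regimes. *Journal of the American Statistical Association*, 113:1243–1254, 2018.

S. Yadlowsky, S. Fleming, N. Shah, E. Brunskill, and S. Wager. Evaluating treatment prioritization rules via rank-weighted average treatment effects. *Journal of the American Statistical Association*, 120:38–51, 2025.

Y. Zhang, S. Yang, W. Ye, I. Lipkovich, and D. E. Faries. Estimating optimal interpretable individualized treatment regimes from a classification perspective using adaptive LASSO. arXiv:2601.05875, 2026.
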